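# EXPONENTIALLY LONG DETOURS OF EFFICIENT PATHS IN CLOSED LEONTIEF MODELS

Claude

*Autonomous unpublished manuscript*

In an indecomposable, non-singular and non-cyclic Leontief technology, every efficient program from positive stocks eventually uses full capacity. We show that with $n$ sectors and capital coefficients between $1$ and $M$ ($n$ and $M$ large), this can take $M^{cn}$ periods, although the spectrum stays far from the cyclic case. For $M\ge n$ and a fixed spectral gap, the bound is sharp up to the constant $c$. For technologies of the same kind, comparing two first-period stocks of an efficient program is EXPTIME-complete.

## 1. Introduction

This paper asks how long an efficient program can take to settle down. Following Radner (1961), McKenzie (1963) and Tsukui (1966) showed that long efficient programs in Leontief models stay near the turnpike, at full capacity, apart from an initial and a final phase. Alkan (1979) treated the infinite horizon. Under a non-cyclicity condition on the eigenvalues, he proved that all efficient programs from given stocks enter a polyhedral "stable cone" by some date and use full capacity thereafter. He gave no estimate of that date. He also suggested that efficient programs could be generated algorithmically once the stable cone and its dual are known. One might expect the date to be early, and the algorithm fast, when the eigenvalue condition holds with a wide margin.

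Both expectations fail, even for strictly positive technologies in which every root of the full-capacity dynamics, other than the growth factor, equals $1/2$. With $n$ sectors and coefficients in $[1,M]$, idle capacity and halts in investment can recur in every efficient program for $M^{cn}$ periods (Theorem 1). An upper bound for positive technologies shows that this is the right order when $M\ge n$ and the spectral gap is fixed (Theorem 2). During the long initial phase, the efficient programs can reproduce the paths of any feasible, bounded polyhedral model over an exponential horizon (Theorem 3). It follows that finding the first step of an efficient program exactly requires exponential time, although both stable cones have short explicit descriptions (Theorem 4).

We know of no earlier lower bounds of this kind for the Leontief model. The closest complexity results are those of Balaji et al. (2019) for finite-horizon Markov decision processes, which we use, and of Zhao, Zhao and Gan (2026, Theorem 45) for linear-constraint loops. There a long horizon is part of the input and the model is general. Here an economy with one technique per good and a large spectral gap has to produce the long horizon itself. Two ideas in the construction are familiar elsewhere: transient amplification by non-normal matrices [Trefethen and Embree (2005)], and the constraint imposed by a zero of a transfer function in $\ell^1$ control [Dahleh and Pearson (1987)].

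## 2. The model and the loss of a program

We recall the model, introduce the class of technologies to be used, and reduce efficiency to a minimization problem.

*Notation.* Both $y\ge z$ and $y>z$ are meant in every coordinate. For a vector $v$, $|v|$ is the largest and $\|v\|$ the sum of the absolute values of its coordinates. For a sequence, $\|s\|=\sum_t\|s_t\|$. The vector and the matrix of ones are $\mathbf 1$ and $J$. The mean of the coordinates of $v$ is $\langle v\rangle$, and $v^\circ=v-\langle v\rangle\mathbf 1$. Constants in $O(\cdot)$ are absolute.

*Definitions.* (1) Let $A$ be an $n\times n$ matrix of capital coefficients, $n\ge2$. A *program* from $z$ is a sequence $(z_t)$ with $z_0=z$, $z_{t+1}\ge z_t$ and $A(z_{t+1}-z_t)\le z_t$.

(2) It is *efficient* if no program $(z'_t)$ from $z$ has $z_t'\ge z_t$, $z'_t\ne z_t$ at some date. The set of efficient programs from $z$ is $K^z$.

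(3) Its *entry date* is the least $N$ such that $A(z_{t+1}-z_t)=z_t$ for all $t\ge N$. The *stable cone* $S$ consists of the stocks from which some program has entry date $0$.

We always take $A>0$ and $z>0$. Let $\lambda$ be the Frobenius root of $A$, with positive right and left eigenvectors $e$ and $\bar e$, where $|e|=1$ and $\bar ee=1$. Put $\mu=1+1/\lambda$ and $U=\{v\mid\bar ev=0\}$. We keep Alkan's hypotheses:

(H.1) $A$ is indecomposable (automatic here).

(H.2) $A$ and $I+A$ are invertible.

(H.3) $|1+1/\lambda'|\ne\mu$ for every other eigenvalue $\lambda'$.

We say that $A$ has *gap* $\eta\in(0,1/2]$ if each ratio $|1+1/\lambda'|/\mu$ differs from $1$ by at least $\eta$. When the entries of $A$ and $z$ lie in $[1/M,M]$, $M\ge2$, the letter $Q$ denotes positive constants, varying from line to line, that are at most $(Mn/\eta)^{O(n)}$. The coordinates of $e$ and $\bar e$ lie in $[1/Q,Q]$, since within each vector their ratios are at most $M^2$.

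The next fact is from Alkan (1979, Section 2), who attributes the existence of the prices to Malinvaud.

**The Price Proposition.** *An efficient program has prices $p_t\ge0$, not all zero, with $p_tz_t$ constant. If $z_{t+1}>z_t$, then $p_tA=p_{t+1}(I+A)$. If $p_t>p_{t+1}$, then $A(z_{t+1}-z_t)=z_t$.*

We work with discounted stocks, investment and idle capacity:
$$y_t=\mu^{-t}z_t,\qquad x_t=\mu y_{t+1}-y_t,\qquad s_t=y_t-Ax_t .$$
Given $z$, any sequence $s$ determines $x$ and $y$ affinely, and $x_t$ depends only on $s_0,\dots,s_t$. It defines a program exactly when $s\ge0$ and $x\ge0$. We identify the program with $s$ and call $\|s\|$ its *loss*.

Write $y_t=k_te+v_t$ with $v_t\in U$. Then
$$k_{t+1}=k_t-\bar es_t/(1+\lambda).\tag{1}$$
So in any program $k_t$ decreases to a limit $k_\infty\ge0$, the $y_t$ are bounded, and the loss is finite. Project the equation $s_t=(I+A)y_t-\mu Ay_{t+1}$ on $U$ along $e$, and apply the lemma in the appendix to $(v_t)_{t\ge\tau}$, extended by zeros. This gives
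$$|v_t|\le Q\Big(\rho^{t-\tau}|v_\tau|+\sum_{u\ge\tau}\rho^{|t-u|}|s_u|\Big),\qquad t\ge\tau,\quad\rho=(1+\eta/2)^{-1}.\tag{2}$$

**Lemma 1.** *In every program $y_t\to k_\infty e$. An efficient program maximizes $k_\infty$. If a maximizing program has $y_\tau\ge\kappa e$, then $k_\infty\ge\kappa$.*

*Proof.* Convergence follows from (2). A program with a larger limit eventually has more of every good, which proves the second statement. For the third we may assume $\kappa\ge0$. Investing $x_t=\kappa e/\lambda$ from date $\tau$ on is then feasible and keeps $y_t\ge\kappa e$. ∎

Let $\mathcal C$ be the class of strictly positive matrices
$$A=aJ-2I+B,\qquad B\text{ nilpotent, with zero row and column sums}.$$
Here $e=\mathbf 1$, $\bar e=\mathbf 1/n$ and $\lambda=an-2$. The trace shows that $a>2$, so $\mu<3/2$. All other eigenvalues equal $-2$, so that $1+1/\lambda'=1/2$. Thus (H.1)–(H.3) hold, with gap $1/2$. With $C=\mu^{-1}(I+A^{-1})$,
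$$S=\{y\mid C^tA^{-1}y\ge0\text{ for all }t\ge0\}.\tag{3}$$
Since $C\mathbf 1=\mathbf 1$ and the powers of $C$ are bounded, $\mathbf 1$ is interior to $S$.

**Lemma 2.** *For $A\in\mathcal C$, $K^z$ is non-empty and consists exactly of the programs of least loss.*

*Proof.* By (1), minimizing the loss is the same as maximizing $k_\infty$. So efficient programs are minimizers. A minimizer exists, because the programs form a compact set in the product topology and the loss is lower semicontinuous.

By Lemma 1 a minimizer has $k_\infty>0$, and so it enters $S$. From then on it has no idle capacity, for otherwise its loss could be reduced. Suppose another program reached $z_t+v$ at date $t$, with $v\ge0$ and $v\ne0$. Continue it with the investments of the minimizer. The result has the same $k_\infty$, so it is also a minimizer. But it has idle capacity at all later dates, a contradiction. ∎

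Identify a sequence $(f_t)$ with the series $\sum f_tL^t$, and put
$$W=\frac{\mu-L}{2\mu-L}.$$
For $A\in\mathcal C$, substituting $y=Ax+s$ in $Lx=(\mu-L)y-\mu z$ gives
$$x=W\big(an\langle x\rangle\mathbf 1+Bx+s\big)-(1-W)z.\tag{4}$$
The $t$th coefficients of $W$ and of $1-W$ both have absolute value $\frac12(2\mu)^{-t}$. These sum to at most $1$, and to at most $2$ when weighted by $(3/2)^t$. Hence a product $f$ of $r$ factors, each equal to $W$ or $1-W$, satisfies
$$\|f\|\le1,\qquad |f_t|\le2^r(2/3)^t.\tag{5}$$

## 3. The entry date

This section shows that the entry date can be exponential in $n$ (Theorem 1), and that it cannot be much larger (Theorem 2). In the example, a small initial imbalance is amplified along a chain of sectors, and would drive investment negative if left alone. The only cheap remedy is to idle capacity in another chain. That remedy cannot change a certain alternating sum of investments, so it can only spread the disturbance over time.

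*The basic economy.* Take integers $h\ge16$ and $m$, with $m$ larger than a suitable absolute constant. Put $g=h^3$ and $R=h^{m-1}$. Take any $n\ge6m+3$ and $a\ge g$. These fix $\lambda$ and $\mu$. Let
$$\omega=W(-1)=\frac{\mu+1}{2\mu+1}\in\Big(\frac12,\frac23\Big).$$
Form an acyclic graph from three chains:

- $\alpha_1\to\dots\to\alpha_m$, with arcs of weight $g$;
- $\beta_0\to\dots\to\beta_m$, with arcs of weight $1$;
- $\gamma_1\to\dots\to\gamma_m$, with arcs of weight $g$.

Add arcs $\alpha_m\to\beta_m$ and $\beta_m\to\gamma_1$ of weight $1$, and an arc $\alpha_m\to\gamma_1$ of weight $-\omega$. Let $g_{ji}$ be the weight of $i\to j$, or zero if there is no such arc.

Each node $j$ carries two goods, $j+$ and $j-$. We speak accordingly of $\alpha$-, $\beta$- and $\gamma$-goods. The remaining goods are *plain*. Put
$$\xi_j=\tfrac12(x^{j+}-x^{j-}),\qquad\sigma_j=\tfrac12(s^{j+}-s^{j-}).$$
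Define $B$ by $(Bx)^{j\pm}=\pm\sum_ig_{ji}\xi_i$, with zero rows for plain goods. Then $B$ is nilpotent, has zero row and column sums, and has entries of size at most $g/2$. So $A=aJ-2I+B\in\mathcal C$. All initial stocks equal $\lambda$, except that $z^{\beta_0\pm}=\lambda\mp R^{-2}$.

Let $s$ be any summable sequence. Since $\lambda\langle x_t\rangle=\langle y_t\rangle-\langle s_t\rangle$, equations (1) and (4) give
$$|\langle x_t\rangle-1|\le\|s\|,\qquad|x_t^{j\pm}-1\mp\xi_{j,t}|\le3\|s\|.\tag{6}$$
The second bound also holds for plain goods, with $\xi$ omitted. The expressions inside the absolute values are linear in $s$.

Equation (4) also gives $\xi_j=W(\sum_ig_{ji}\xi_i+\sigma_j)$, with the extra term $R^{-2}(1-W)$ when $j=\beta_0$. For a path $\pi$, possibly a single node, let $|\pi|$ be its number of nodes and $g(\pi)$ the product of its weights. Then
$$\xi_j=\sum_i\sum_{\pi:i\to j}g(\pi)W^{|\pi|}\sigma_i+R^{-2}(1-W)\sum_{\pi:\beta_0\to j}g(\pi)W^{|\pi|-1}.\tag{7}$$
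Every path has at most $2m+1$ nodes. From an $\alpha$-node to a $\gamma$-node there are two paths, each with $|g(\pi)|\le R^6$, and their combined contribution contains the factor
$$W-\omega=-\frac{(1+L)(1-W)}{2\mu+1}.\tag{8}$$
Any other pair of nodes is joined by at most one path, of weight at most $R^3$.

From (4), (5), (7) and $R\ge16^{m-1}$ we obtain the following decay estimate.

(D) *One unit of idle capacity at date $t$ changes $x^\circ_{t+k}$ by at most $R^7(2/3)^k$ in each coordinate. When $s=0$, we have $|x_k^\circ|\le R^7(2/3)^k$.*

Put $\varepsilon=R^{-8}$ and $T=R^{1/3}$, and let $\ell=O(\log R)$ be the least integer with $(2/3)^\ell\le\varepsilon$.

**Lemma 3.** *The basic economy has a program $s^*$ with $\|s^*\|\le32R^{-4}$ and $x_t^*\ge\frac12\mathbf 1$ for all $t$.*

*Proof.* Let $\delta=1/(4R)$ and
$$\sigma_{\alpha_1}=\frac{(2\mu+1)R^{-5}}{1+(1-\delta)L}.$$
Give the goods $\alpha_1+$ and $\alpha_1-$ idle capacities equal to twice the positive and negative parts of this sequence. Give the other goods none. The loss is $2(2\mu+1)R^{-5}/\delta\le32R^{-4}$. By (7) and (8),
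$$\xi_{\gamma_i}=g^{i-1}W^{m+i}\big[R^3(W-\omega)\sigma_{\alpha_1}+R^{-2}(1-W)\big]
=-g^{i-1}R^{-2}W^{m+i}(1-W)\frac{\delta L}{1+(1-\delta)L}.$$
By (5), its coefficients have size at most $R\delta=1/4$. At every $\alpha$- or $\beta$-node,
$$|\xi_{j,t}|\le R^3\|s^*\|+R^{-2}\le33/R.\tag{9}$$
Now apply (6). ∎

**Lemma 4.** *Every efficient program of the basic economy has the following properties.*

(i) *$\|s\|\le32R^{-4}$, and $x_t^j\ge1/2$ at all dates unless $j$ is a $\gamma$-good.*

(ii) *Only $\alpha$-goods ever have idle capacity.*

(iii) *$\|s_0\|\ge\varepsilon$. For each date $\tau\le T$, $\|s_t\|\ge\varepsilon$ for some $t\in[\tau,\tau+\ell)$.*

(iv) *For each date $\tau\le T$, $x^j_t=0$ for some $\gamma$-good $j$ and some $t\in[\tau,\tau+2\ell)$.*

*Proof.* (i) The loss is at most $\|s^*\|$ by Lemma 2. So (9) holds again, and (6) applies.

(ii) We use an exchange argument. Suppose $s_t^j>0$, and let $v$ be the change in the sequence $x$ caused by lowering $s_t^j$ by one unit. We claim that the following is impossible:

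(E) *$v\ge-R^3$ at all pairs of date and good, apart from finitely many pairs at which $x$ is positive.*

Indeed, assume (E). For small $\theta>0$, form $(1-2R^3\theta)s+2R^3\theta s^*$ and lower its $(t,j)$ entry by $\theta$. This sequence is non-negative. Its investments are
$$(1-2R^3\theta)x+2R^3\theta x^*+\theta v.$$
They are non-negative at the exceptional pairs by continuity, and elsewhere by Lemma 3. The loss is at most $\|s\|+\theta(64/R-1)<\|s\|$, contradicting Lemma 2.

If $j$ is not an $\alpha$-good, (6) and (7) bound every entry of $v$ in size by $R^3/2+3$, and (E) holds. This proves (ii).

(iii) Write $\xi=\xi_{\gamma_m}$. Since $x\ge0$, (6) gives $|\xi_t|\le2$ for all $t$. Also $4^{-m}R\ge\sqrt R/4$. Setting $L=0$ in (7) gives
$$2\ge\xi_0\ge2^{-2m-1}R-R^6\|s_0\|\ge3-R^6\|s_0\|,$$
so $\|s_0\|\ge\varepsilon$.

All series in (7) converge absolutely at $L=-1$. By (ii) and (8), idle capacity contributes nothing to $\xi$ there. Thus
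$$\sum_t(-1)^t\xi_t=R\,\omega^{2m}(1-\omega)\ge\sqrt R/12.\tag{10}$$

Suppose $\|s_t\|<\varepsilon$ throughout $[\tau,\tau+\ell)$. Let $s'$ agree with $s$ before date $\tau+\ell$ and vanish from then on. By (D), for $k\ge0$,
$$|(x'_{\tau+\ell+k})^\circ|\le R^7(2/3)^k\big[(1+\|s\|)\varepsilon+2\varepsilon\big]\le\frac4R\Big(\frac23\Big)^k .$$
Since $\langle x'_t\rangle\ge1/2$, the sequence $s'$ is a program. By Lemma 2, $s'=s$. Hence $\sum_{t\ge\tau+\ell}|\xi_t|\le1$, and the left side of (10) is at most $2(\tau+\ell)+1$. This contradicts (10) when $\tau\le R^{1/3}$.

(iv) By (iii), $s_t^j>0$ for some $j$ and some $t\in[\tau,\tau+\ell)$. The corresponding $v$ vanishes before date $t$. By (D) and (6), its entries have size at most $1+1/R$ from date $\tau+2\ell$ on. If $x$ were positive throughout $[\tau,\tau+2\ell)$, then (E) would hold. So some investment vanishes there, and by (i) it is that of a $\gamma$-good. ∎

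**Theorem 1.** *There is a constant $c>0$ such that, for all sufficiently large $n$ and $M$, some rational $n\times n$ matrix $A\in\mathcal C$ with entries in $[1,M]$, and some $z$ with $|z-\mathbf 1|\le M^{-cn}$, have the following property. In every efficient program, each run of $\lceil c^{-1}n\log M\rceil$ consecutive dates beginning no later than $M^{cn}$ contains a date with idle capacity and a date at which some sector receives no investment. In particular, every entry date exceeds $M^{cn}$.*

*Proof.* Take $m=\lfloor(n-3)/6\rfloor$, let $h$ be the largest integer with $2h^3\le M$, and put $a=g$. The entries of $A$ lie in $[g/2,3g/2]$. Divide the initial stocks by $\lambda$, which only rescales all programs. Since $\log R$ is of order $n\log M$, the result follows from Lemma 4. ∎

For comparison, $aJ-2I$ has the same eigenvalues, turnpike and von Neumann prices as $A$. By (4), its efficient program from the same stocks has entry date $0$. Slow growth does not explain the delay either, since turnpike stocks double every $O(Mn)$ periods.

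The upper bound comes from making the argument of Alkan's Theorem 1 quantitative. It is not restricted to $\mathcal C$.

**Theorem 2.** *Let the entries of $A$ and $z$ lie in $[1/M,M]$, $M\ge2$, and let $A$ satisfy (H.2) and have gap $\eta$. Then every efficient program has entry date at most $(Mn/\eta)^{O(n)}$. Consequently, for $\eta=1/2$, large $n$ and $M\ge n$, the worst entry date is $M^{\Theta(n)}$.*

*Proof.* Lemma 1 gives $k_\infty\ge1/Q$, and $k_\infty\ge k_\tau-Q|v_\tau|$ for every $\tau$. By (1), $\sum_{u\ge\tau}|s_u|\le Q|v_\tau|$. Then (2) yields
$$\sum_{t\ge\tau}|v_t|\le Q|v_\tau|,\qquad\sup_{t\ge\tau}|x_t-k_\infty e/\lambda|\le Q|v_\tau| .$$
The first bound, taken at $\tau=0$, shows that for any $\theta>0$ some date $\tau\le Q/\theta$ has $|v_\tau|\le\theta$. The second then gives a date $\tau\le Q$ with $x_t>0$ for all $t\ge\tau$.

Take supporting prices and put $\pi_t=\mu^tp_t$. None of these vanishes, since $p_tz_t$ is a positive constant. For $t\ge\tau$ we have $\pi_{t+1}(I+A)=\mu\pi_tA$. So $\pi_te$ is constant from date $\tau$ on, and we normalize it to $1$. As $\pi_t\ge0$, the vectors $w_t=\pi_t-\bar e$ satisfy $|w_t|\le Q$ and $w_te=0$.

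The appendix, applied to $(w_t)_{t\ge\tau}$ extended by zeros, gives $|w_t|\le Q\rho^{t-\tau}$. Therefore
$$\mu^t(p_t-p_{t+1})=\bar e/(1+\lambda)+w_t-w_{t+1}/\mu>0$$
for $t\ge\tau+Q$, and capacity is fully used at those dates. The last assertion follows with Theorem 1. ∎

## 4. The efficient set and its computation

We now copy the basic economy into many regions. Efficiency will determine only the average over regions, leaving open how idle capacity is shared among them. The halts in investment found in Lemma 4 will impose equations of our choosing on this sharing.

A *chain problem* consists of polytopes $X_0,X_1\subset[0,1]^k$ and $X\subset[0,1]^{2k}$, given by rational inequalities, and a horizon $H\ge1$ written in binary. Its *paths* are the sequences $(w_0,\dots,w_H)$ with
$$w_0\in X_0,\qquad(w_{t-1},w_t)\in X\quad(1\le t\le H),\qquad w_H\in X_1.$$

**Lemma 5.** *From a chain problem one can compute in polynomial time rational matrices $E,F$ and a vector $b$ with the following property. Every non-negative solution of*
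$$Eu_0=b,\qquad Eu_t=Fu_{t-1}\quad(1\le t\le H+2)\tag{11}$$
*has entries at most $1$ and has $u_{H+2}=0$. The first $k$ coordinates of $u_0,\dots,u_H$ range exactly over the paths.*

*Proof.* The vector $u_t$ consists of a state $(w_t,\iota_t,c_t)$ and auxiliary variables. Here $\iota_t$ is a bit and $c_t$ is a binary counter able to hold $H+1$. The state at date $-1$ is $(0,1,0)$. The constraints of step $t$ will involve only $u_t$ and the preceding state.

A Boolean circuit of size polynomial in $\log H$ reads the number $c$ held in $c_{t-1}$. It outputs $(\iota_t,c_t)=(1,c+1)$ if $c\le H$, and $(0,0)$ otherwise. It also outputs flags for the events $c=0$, $1\le c\le H$ and $c=H$. Encode its gates in the standard way [see, e.g., Avis et al. (2014)]: NOT by $r'=1-r$, and AND by $0\le r'\le r_1$, $r'\le r_2$, $r'\ge r_1+r_2-1$. On 0–1 inputs these force the correct outputs.

Impose $w_t\le\iota_t\mathbf 1$. Impose also the inequalities for $w_t\in X_0$, $(w_{t-1},w_t)\in X$ and $w_t\in X_1$. Relax each by a multiple of one minus the corresponding flag, large enough to make it vacuous on the unit cube when the flag is $0$. Finally, multiply all constant terms by $\iota_{t-1}$, and introduce slack variables scaled so that they cannot exceed $1$.

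This is a system of the form (11). By induction, $c=t$ at each step $t\le H+1$. Steps $0,\dots,H$ impose exactly the conditions for a path. Step $H+1$ sets the state to zero, and step $H+2$ then forces every variable to zero. ∎

**Theorem 3.** *Given a chain problem with at least one path, one can construct in polynomial time a rational $A\in\mathcal C$ and rational $z>0$ such that:*

(i) *every entry of $A$ is within $1/2$ of the corresponding entry of $3J-2I$;*

(ii) *a linear map takes $K^z$ onto the set of paths;*

(iii) *under this map, $w_0^1$ is a fixed positive multiple of $z_1^1-z_1^2$.*

*Proof.* Take $E,F,b$ from Lemma 5. Take a basic economy with $h=16$, with a single plain good $0$, and with $m=O(1+\log H)$ so large that $T\ge H+2$. Let its parameter $a$ be $3q$, where the integer $q\ge2g$ is fixed below. Its quantities will carry hats. Note that $\ell$ and $\varepsilon$ do not depend on $q$.

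*Regions.* The new goods are the pairs $(j,i)$ of a basic good $j$ and a region $i\in\{1,\dots,q\}$. For a vector $x$ of new goods, let $\hat x$ be its average over regions. Put
$$A=3J-2I+B_1+B_2,\qquad(B_1x)^{(j,i)}=(\hat B\hat x)^j.$$
The entries of $B_1$ have size at most $g/(2q)\le1/4$.

The matrix $B_2$ is built from *cells*. A cell on $j$ is a pair of goods $(j,i),(j,i')$ in two regions reserved for that cell. Its *reading* is $\frac12(x^{(j,i)}-x^{(j,i')})$. Each cell has a *drive*, a linear form $\varphi$ with $\varphi(\mathbf 1)=0$. The vector $B_2x$ equals $\varphi(x)$ at the first good of the cell and $-\varphi(x)$ at the second. It is zero outside cells.

The initial stocks are $z^{(j,i)}=\hat z^j$, except in one cell on good $0$, called the *source*. The source has stocks $\lambda-\varepsilon$ and $\lambda+\varepsilon$, and drive zero.

The two economies have the same $\lambda$, $\mu$ and $W$, and $\widehat{Ax}=\hat A\hat x$. By (4),
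$$x^{(j,i)}-\hat x^j=W\big((B_2x)^{(j,i)}+s^{(j,i)}-\hat s^j\big)-(1-W)\big(z^{(j,i)}-\hat z^j\big).\tag{12}$$

*The cells.* All cells will be on good $0$ or on $\gamma$-goods. We compute their readings for any sequence $s$ supported on copies of $\alpha$-goods. By (12), the source reads $\varepsilon(1-W)$, and every other cell reads $W\varphi(x)$.

For each coordinate $\nu$ of $u_t$ and each $0\le r<\ell$, reserve an *input region* $(\nu,r)$, containing no cells. Let $\chi_i$ be the series of total idle capacity in input region $i$. Define
$$u^\nu=\varepsilon^{-1}\sum_{r<\ell}L^r\chi_{(\nu,r)},\qquad\Phi=(E-LF)u-b.\tag{13}$$
The entries of $\hat B\hat x$ at the two goods of a node cancel. So (4) gives, for each input region,
$$\psi_i(x):=\sum_{\alpha\text{-goods }j}\big(x^{(j,i)}-x^{(0,i)}\big)=W\chi_i .$$

Put $D=3\ell$ and $\kappa=1/(8m)$. For each input region $i$, add a string of $D$ cells on good $0$. The first has drive $\kappa\psi_i$, and each later one has as its drive $\kappa$ times the reading of its predecessor. Attach a string of $D$ cells to the source in the same way. Up to known non-zero factors, the forms $\psi_i$ and the readings now supply the series
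$$W^r\chi_i\quad(1\le r\le D+1),\qquad\varepsilon W^r(1-W)\quad(0\le r\le D).\tag{14}$$

Since $(1-W)L=\mu(1-2W)$, the series $(1-W)^{d}L^r$ is a polynomial of degree $d$ in $W$ whenever $r\le d$. It follows that, for $0\le r<2\ell$, each component of $\varepsilon W(1-W)^DL^r\Phi$ is a fixed linear combination of the series (14).

For each component $\Phi^o$, each $r<2\ell$ and each $\gamma$-good $j$, add a *test cell* on $j$. Its drive is $\kappa'$ times that combination, where $\kappa'>0$ is small enough to make all coefficients at most $1/4$ in size. It reads
$$\kappa'\varepsilon\,L^rW^2(1-W)^D\Phi^o.\tag{15}$$

The number of reserved regions is polynomial and independent of $q$. Let $q$ be twice this number plus $2g$. The whole construction takes polynomial time, and (i) holds.

The matrix $B=B_1+B_2$ has zero row and column sums. Since $\widehat{Bx}=\hat B\hat x$, a power of $B$ maps into the subspace $\{\hat x=0\}$, on which $B=B_2$. Moreover $B_2$ is nilpotent, because each drive involves only input regions and earlier cells. Hence $B$ is nilpotent and $A\in\mathcal C$.

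*Every path arises.* Let $u$ be a non-negative solution of (11), extended by zeros, and let $\hat s$ be efficient in the basic economy. By Lemma 4(iii), each date $t\le H+2$ has a date $t'\ge0$ with $0\le t-t'<\ell$ and $\|\hat s_{t'}\|\ge\varepsilon$.

At date $t'$, give region $(\nu,t-t')$ the idle capacity $\varepsilon u_t^\nu\,\hat s_{t'}/\|\hat s_{t'}\|$, which is at most $\hat s_{t'}$. Give input regions no other idle capacity. At every date, divide what remains of the total $q\hat s$ equally among the other regions. These are at least $q/2$ in number, so
$$0\le s^{(j,i)}\le2\hat s^j.$$
By Lemma 4(ii), $s$ is supported on copies of $\alpha$-goods. Formula (13) returns the given $u$, and $\Phi=0$.

We check $x\ge0$ by (12). At a copy of an $\alpha$-good, investment differs from $\hat x^j$ by at most $\|\hat s\|\le1/2$. In a cell on good $0$ it differs by at most $\varepsilon$, by (5) and because $0\le\chi_{i,t}\le\varepsilon$. In both cases $\hat x^j\ge1/2$. Everywhere else, including the test cells, investment equals $\hat x^j$. So $s$ is a program, with loss $q\|\hat s\|$.

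Any program of the new economy averages to a basic program with $1/q$ times its loss. By Lemma 2, our program is therefore efficient. Since a path exists, it also follows that every efficient program averages to an efficient basic program.

*Only paths arise.* Let $s$ be efficient. Its average is efficient, so by Lemma 4(ii) it is supported on copies of $\alpha$-goods, and (15) applies.

Fix $\tau\le H+2$. By Lemma 4(iv), $\hat x^j_{\tau+r}=0$ for some $\gamma$-good $j$ and some $r<2\ell$. Investments are non-negative, so every copy of $j$ has zero investment at that date, and every test cell on $j$ reads zero. By (15), the coefficient of $L^\tau$ in $W^2(1-W)^D\Phi$ vanishes.

This holds for all $\tau\le H+2$, and $W^2(1-W)^D$ has a non-zero constant term. Hence $\Phi_\tau=0$ for $\tau\le H+2$. The non-negative sequence $u$ defined by (13) thus solves (11), which proves (ii).

Finally, give the labels $1$ and $2$ to the goods of the first cell attached to input region $(1,0)$. Their initial stocks are equal, and the cell reads $\kappa W^2\chi_{(1,0)}$. So $z_1^1-z_1^2=\kappa\varepsilon w_0^1/2$, which proves (iii). ∎

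For rational $A\in\mathcal C$, the stable cones are known explicitly, as Alkan's suggestion requires. On $U$, the matrix $C$ is $(2\mu)^{-1}I$ plus a nilpotent matrix. The binomial expansion therefore gives a $t_0$, polynomial in the binary size of $A$, such that $|C^tv|\le|v|/n$ for $v\in U$ and $t\ge t_0$. Every $x\ge0$ has $|x^\circ|\le n\langle x\rangle$. So the inequalities in (3) with $t\ge t_0$ follow from those with $t=0$, and polynomially many inequalities describe $S$. The dual stable cone, which consists of the prices $p$ with $pC^{-t}$ non-negative and the corresponding undiscounted prices non-increasing, is just the ray through $\bar e$. This is because the other eigenvalues of $C^{-1}$ equal $2\mu>1$.

Recall that EXPTIME is the class of problems decidable in $2^{\mathrm{poly}(d)}$ steps, where $d$ is the binary size of the input.

**Theorem 4.** *Given rational $A\in\mathcal C$ and $z>0$, it is EXPTIME-complete to decide whether some efficient program has $z_1^1>z_1^2$. The problem remains EXPTIME-hard when $A$ is entrywise within $1/2$ of $3J-2I$ and all efficient programs give the same answer. Hence, for some $c>0$, every deterministic algorithm that outputs exactly the stocks $z_1$ of some efficient program takes more than $2^{d^c}$ steps on infinitely many inputs.*

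*Proof.* Theorem 2 bounds all entry dates by some $N=2^{\mathrm{poly}(d)}$. By Lemma 2, the efficient programs are obtained by minimizing the loss over $N$ periods subject to $z_N\in S$, and continuing at full capacity. This is a rational linear program of exponential size. Maximizing $z_1^1-z_1^2$ over its optimal set decides the problem in EXPTIME.

For hardness we use the finite-horizon synchronized-reachability problem, which is EXPTIME-complete by Balaji et al. (2019, Theorem 9). In terms of its value recursion it reads as follows. We are given rational stochastic matrices $P_1,\dots,P_r$, a 0–1 vector $v_0$, and $H$ in binary. Let $v_t=\max_iP_iv_{t-1}$, coordinate by coordinate. Does $i=1$ maximize the first coordinate of $P_iv_H$?

We first remove ties. If $\Delta$ is a common denominator of the data, the numbers being compared are multiples of $\Delta^{-H-1}$. Add one coordinate, extending each $P_i$ by the diagonal entry $1/(2\Delta)$ and $v_0$ by the entry $1/(2\Delta)$. The new coordinate of $v_H$ is $(2\Delta)^{-H-1}$. Let $c_i$ be half the old first row of $P_i$, followed by $1/2$ if $i=1$ and by $0$ otherwise. Then $i=1$ is the unique maximizer of $c_iv_H$ if the answer is yes, and is not a maximizer if the answer is no.

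Consider the chain problem whose state consists of a probability vector $\theta$, a number $\phi$, a column vector $v'_t$, and row vectors $\pi_t,f_{t1},\dots,f_{tr}$. All coordinates lie in $[0,1]$, and $\theta$ and $\phi$ are constant in time. The other constraints are
$$v_0'=v_0,\qquad\phi=\pi_0v_0;$$
$$v'_t\ge P_iv'_{t-1}\ \text{ for all }i,\qquad\pi_t=\sum_if_{ti},\qquad\pi_{t-1}=\sum_if_{ti}P_i\qquad(1\le t\le H);$$
$$\pi_H=\sum_i\theta^ic_i,\qquad\phi\ge c_iv_H'\ \text{ for all }i.$$
Along any path, $v_t'\ge v_t$ and $\pi_{t-1}v_{t-1}\le\pi_tv_t$. Hence
$$\max_ic_iv_H\le\phi\le\sum_i\theta^ic_iv_H,$$
and $\theta$ is supported on maximizers. So $\theta^1=1$ if the answer is yes, and $\theta^1=0$ if it is no.

A path exists. Take $v'_t=v_t$ and concentrate $\theta$ on a maximizer. Working backwards, assign each coordinate of $\pi_t$ to an $f_{ti}$ for which $i$ attains the maximum defining that coordinate of $v_t$. Then $\pi_tv_t$ is constant. All coordinates stay in $[0,1]$, because the $c_i$ and the rows of the $P_i$ have sums at most $1$.

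Apply Theorem 3 with $\theta^1$ as the first coordinate. Every efficient program has $z_1^1>z_1^2$ if the answer is yes, and $z_1^1=z_1^2$ if it is no. The last assertion of the theorem follows from the deterministic time hierarchy theorem. ∎

Alkan exhibited a segment of efficient programs from the same stocks. Regions give a much larger family.

*An Example with $K^z$ of Exponential Dimension.* Take the basic economy with $h=16$, $a=g$ and one plain good. Use two regions and no cells, so that $A=(g/2)J-2I+B_1\in\mathcal C$ has bounded entries and $n=12m+6$. Fix an efficient $\hat s$. By (12) and Lemma 4(i) and (ii), every non-negative division of $2\hat s$ between the regions is a program. It has least loss, so it is efficient. By Lemma 4(iii), $K^z$ contains a box of dimension at least $T/\ell=2^{\Omega(n)}$. ∎

We close with a comment on scope. The loss in the basic economy is exponentially small, and the lower bounds concern exact efficiency, as Alkan's theorems do. They make no claim about programs that are only nearly efficient. They also require the number of sectors to grow. By Theorem 2, for fixed $n$ the entry date of a positive technology is polynomial in $M/\eta$.

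## Appendix

**Lemma.** *Let $A$ have entries in $[1/M,M]$, satisfy (H.2) and have gap $\eta$, and let $\rho=(1+\eta/2)^{-1}$. If $(v_t)_{t\in\mathbb Z}$ is a bounded sequence in $U$ and $f_t=(I+A)v_t-\mu Av_{t+1}$, then*
$$|v_t|\le Q\sum_u\rho^{|t-u|}|f_u|.$$
*The same bound holds for a bounded sequence of row vectors $w_t$ with $w_te=0$ and $f_t=w_t(I+A)-\mu w_{t-1}A$.*

*Proof.* Let $G(\zeta)$ be the restriction of $I+A-\mu\zeta A$ to the complexification of $U$, for $\rho\le|\zeta|\le1/\rho$. Its eigenvalues are $1+\lambda'-\mu\zeta\lambda'$. If $|\lambda'|\le1/(6\mu)$, such an eigenvalue has modulus at least $1/2$. Otherwise its modulus is
$$\mu|\lambda'|\,\big|(1+1/\lambda')/\mu-\zeta\big|\ge\eta/12,$$
since $|\zeta|$ is within $\eta/2$ of $1$. So $|\det G(\zeta)|\ge(\eta/12)^{n-1}$.

All singular values of $G(\zeta)$ are at most $(Mn)^{O(1)}$. Hence $G(\zeta)^{-1}$ has norm at most $Q$ on the annulus. By Cauchy's estimates, its Laurent coefficients $\Gamma_k$ have norm at most $Q\rho^{|k|}$. For bounded sequences, multiplying out gives $v_t=\sum_k\Gamma_kf_{t+k}$, which proves the first bound.

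Likewise $w_t=\sum_kf_{t-k}\Gamma_k$ as linear forms on $U$. This proves the second bound, because $w_te=0$ and the projection on $U$ along $e$ has norm at most $Q$. ∎
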